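# When the greedy algorithm fails in Euclidean space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, how many dimensions the greedy algorithm needs in order to fail on the Euclidean TSP. There is an absolute constant $C$ such that a greedy tour through $n$ distinct points of $\mathbb R^d$ is never a longest tour if $n\ge Cd$, and is shorter than the average tour if $n\ge Cd^{5/4}$. If $d=o(n^{4/5})$, it is shorter than almost all tours. Both thresholds are sharp in order: the greedy tour can be the unique longest tour in dimension $n-1$, and it can be longer than almost all tours in dimension $O(n^{4/5})$.

*Keywords:* Greedy algorithm; Euclidean traveling salesman problem; Domination analysis

## 1. Introduction

The greedy algorithm for the traveling salesman problem (TSP) has two reputations. In experiments it performs acceptably on Euclidean instances and very poorly on general ones, see [10]. Domination analysis, which ranks the output of a heuristic among all feasible solutions, explains the second observation. Gutin, Yeo and Zverovich [10] showed that the greedy tour can be the worst of all tours, and their result was extended to other problems and algorithms in [3,9].

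Bang-Jensen, Gutin and Yeo [2] asked how far the weights must be restricted before this failure disappears. For the symmetric TSP on $n\ge4$ vertices they proved that the algorithm may return the unique worst tour when $n-1$ different weights are available, but not when there are at most $\lfloor (n-1)/2\rfloor$. They mention the Euclidean TSP as a problem on which the algorithm appears to behave well. This suggests asking their question with the dimension in place of the number of weights. In how many dimensions can the greedy tour be the worst one, and in how many can it lose to a random tour?

The known Euclidean results concern lengths rather than ranks. Brecklinghaus and Hougardy [4] proved that the approximation ratio is $\Theta(\log n)$. Frieze and Pegden [7] bounded the length of the greedy tour by $O(n^{1-1/d})$ in any fixed bounded Ahlfors-regular space of dimension $d>1$. Such bounds cannot answer our question: both hold in the rectilinear plane, where the greedy tour can be a longest tour for every $n\ge4$ (Proposition 5.1). We know of no earlier domination guarantee for the greedy algorithm, even in the Euclidean plane.

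We show that there are two different thresholds. By Theorem 4.1, the least dimension in which the greedy tour on $n$ points can be the worst tour is $\Theta(n)$. By Theorems 4.2 and 4.3, which are our main results, the least dimension in which it can be worse than average is $\Theta(n^{4/5})$. At the second threshold the guarantee reverses completely. For $d=o(n^{4/5})$ the greedy tour beats almost all tours on every instance, and for fixed $d$ it beats all but an $O(1/n)$ fraction. Once $d$ is a large enough multiple of $n^{4/5}$, there are instances on which almost all tours beat it. These statements hold however ties are broken.

Thus the failures found in [2,10] cannot occur in large Euclidean instances of moderate dimension, whatever the distribution of the points. Our constants are large, and we make no attempt to optimize them.

## 2. Terminology and notation

An instance is a set $P$ of $n\ge4$ distinct points of $\mathbb R^d$ with weights $w(p,q)=\|p-q\|$. A *tour* is a Hamilton cycle on $P$. The *greedy algorithm* repeatedly chooses a shortest new edge that lies in a common tour with the edges already chosen. Any possible output $T$ is a *greedy tour*. We orient $T$, write $p^+$ for the successor of $p$, and call $p$ the *tail* and $p^+$ the *head* of the edge $pp^+$. The average length of a tour is
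$$\mu=\frac1{n-1}\sum_{p,q\in P}w(p,q).$$
Sums over pairs are over ordered pairs. Unless stated otherwise, implied constants are absolute.

Once an origin is fixed, the *saving* of a pair, in the sense of Clarke and Wright [6], is
$$\sigma(p,q)=\|p\|+\|q\|-w(p,q).$$
It satisfies $0\le\sigma(p,q)\le2\min\{\|p\|,\|q\|\}$.

A *separated set* is a non-empty set $X$ of $N$ points with labels $b(p)\ge0$ such that $w(p,q)\ge\min\{b(p),b(q)\}$ for all $p\ne q$. We write $\beta$ for the mean label and put
$$V=\sum_{p\in X}(b(p)-\beta)^2,\qquad A(X)=\frac1N\sum_{p,q\in X}w(p,q),\qquad \Gamma(X)=A(X)-\sum_{p\in X}b(p).$$

At least $N/2$ labels lie within $D=\sqrt{2V/N}$ of $\beta$. If $N\ge4k$, sort the corresponding points by label and cut off as many consecutive groups $Y_1,\dots,Y_m$ of size $k$ as possible. We call these the *central $k$-groups*. They satisfy $mk\ge N/4$, and their *spreads* (largest label minus smallest) sum to at most $2D$.

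We need three standard facts. A symmetric matrix $B$ indexed by $X$ is *conditionally negative* if $c^{\mathsf T}Bc\le0$ whenever the entries of $c$ sum to zero. Put $A_B(Y)=|Y|^{-1}\sum_{p,q\in Y}B_{pq}$.

**(F1)** *If $B$ is conditionally negative and the non-empty sets $X_i$ partition $X$, then $A_B(X)\ge\sum_iA_B(X_i)$.*

Indeed, for $c_i=\mathbf 1_{X_i}/|X_i|-\mathbf 1_X/|X|$ we have $\sum_i|X_i|\,c_i^{\mathsf T}Bc_i=\sum_iA_B(X_i)-A_B(X)$.

**(F2)** *Let $F(u)=u-1+e^{-u}$. The matrix $(e^{-w(p,q)})$ is positive semidefinite, and the matrices $(w(p,q))$ and $(F(w(p,q)))$ are conditionally negative.*

This follows as in Schoenberg [14]. The matrix $(e^{-t\,w(p,q)^2})$ is positive semidefinite for $t>0$. With $d\nu=t^{-3/2}dt/(2\sqrt\pi)$ on $(0,\infty)$, we have
$$u=\int(1-e^{-tu^2})\,d\nu,\qquad e^{-u}=\int e^{-tu^2}e^{-1/(4t)}\,d\nu,$$
and therefore $F(u)=\int(1-e^{-tu^2})(1-e^{-1/(4t)})\,d\nu$.

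**(F3)** *For a uniformly random tour $H$ and any real numbers $\pi_p$,*
$$\operatorname{Var}w(H)=O\Big(\frac1n\sum_{p\ne q}\big(w(p,q)-\pi_p-\pi_q\big)^2\Big).$$

Subtracting $\pi_p+\pi_q$ from each weight changes all tour lengths equally. A given edge lies in $H$ with probability $2/(n-1)$. Two given edges do so with probability $2/((n-1)(n-2))$ if they are adjacent, and twice that if they are disjoint. The corresponding covariances are $O(n^{-2})$ and $O(n^{-3})$. Hence the covariance matrix of the edge indicators has absolute row sums $O(1/n)$, which gives (F3).

## 3. Greedy tours and separated sets

In the first three lemmas, $T$ is a greedy tour, $xy$ is the last edge chosen, and $b(p)=w(p,p^+)$. The origin is arbitrary, and $h$ is the largest saving of an edge of $T$.

The first lemma is a familiar observation, see [13] for the nearest neighbor rule and [7] for the greedy algorithm. It will matter that it holds for heads as well as tails.

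**Lemma 3.1.** *If $pp^+$ is chosen before $qq^+$, then $b(p)\le w(p,q)$ and $b(p)\le w(p^+,q^+)$. In particular, $P$ is separated when each edge of $T$ gives its length to its tail, and also when each gives its length to its head.*

**Proof.** Just before $pp^+$ is chosen, the chosen edges form disjoint subpaths of $T$, some possibly trivial. The points $p,q$ are the last vertices of two different paths, and $p^+,q^+$ are the first vertices of two different paths. So both $pq$ and $p^+q^+$ are available. □

**Lemma 3.2.** *Every $z\in P\setminus\{x,y\}$ satisfies $\|z\|\le24h$.*

**Proof.** Since $b(p)\ge\|p\|+\|p^+\|-h$, Lemma 3.1 and the triangle inequality give
$$\|p^+\|\le\|q\|+h\quad\text{and}\quad\|p\|\le\|q^+\|+h\qquad\text{if $pp^+$ is chosen before $qq^+$.}\tag{1}$$
Let $u,x,y,v$ be consecutive on $T$. Reversing the orientation and renaming if necessary, assume that $ux$ is chosen before $yv$. By (1), $\|u\|\le\|v\|+h$, and every $z\notin\{x,y\}$ has $\|z\|\le\min\{\|x\|,\|y\|\}+h$.

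We first show that $\|v\|\le21h$. We may assume that $r=\|v\|-h$ is positive. The points $x,y,v$ have norm at least $r$. Let $x',y',v'$ be their positive multiples of norm $r$. From $\sigma(x,y)\le h$ we get $w(x',y')\ge2r-h$, so
$$\|x'+y'\|^2=4r^2-w(x',y')^2\le4rh.$$
Similarly $\|v'+y'\|^2\le4rh$, and thus $w(x',v')\le4\sqrt{rh}$. Lemma 3.1 for the heads of $ux$ and $yv$ now gives
$$\|x\|-h\le w(u,x)\le w(x,v)\le(\|x\|-r)+4\sqrt{rh}+h.$$
Hence $r\le(2+\sqrt6)^2h\le20h$, as required.

Now suppose that some $z\notin\{x,y\}$ has $\|z\|>\|v\|+3h$. Then $\|y\|>\|v\|+2h$. Let $S$ be the set of points $p\notin\{x,y\}$ with $\|p\|>\|v\|+h$, so $z\in S$. If $p\in S$, then $p\neq u$, and hence $p^+\notin\{x,y\}$. By (1), $pp^+$ must be chosen after $yv$. Applying (1) again gives $\|p^+\|\ge\|y\|-h>\|v\|+h$. So $S$ is closed under taking successors, which is impossible since $x\notin S$. □

The next lemma shows that remote points work in favor of the greedy tour. For $\rho>0$ put
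$$\Phi(\rho)=\sum_{\|z\|\le\rho}\min\{b(z),2\rho\}+2\sum_{\|z\|>\rho}\|z\|.$$

**Lemma 3.3.** *Let $R>0$, and let $\Lambda$ be the sum of $\|z\|$ over all $z\in P\setminus\{x,y\}$ with $\|z\|>R$. Then, with $c_0=10^{-4}$,*
$$w(T)\le\Phi(R)-c_0(\Lambda+h)+O(R).$$

**Proof.** Let $\rho\ge R$, and let $m(\rho)$ be the number of points of $P\setminus\{x,y\}$ outside the ball $\|z\|\le\rho$. By Lemma 3.1, at most one point of the ball has a label above $2\rho$. Consider the edge with this tail, if there is one, together with the edges whose tails are outside the ball. These are at most $m(\rho)+3$ edges, and each has at most one end in the ball. If $h>2\rho$, they include an edge with saving $h$. All other edges are covered by the first sum in $\Phi(\rho)$. Therefore
$$w(T)\le\Phi(\rho)+(m(\rho)+3)\rho-(h-2\rho).$$

Next let $S=\{z\in P:R<\|z\|\le\rho\}$. Among any three points in a ball of radius $\tau/\sqrt3$, some two are at distance at most $\tau$. Hence
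$$|\{z\in S:b(z)>\tau\}|\le2+|\{z\in S:\sqrt3\,\|z\|>\tau\}|.$$
Integrating over $0<\tau<2\rho$ gives $\sum_S\min\{b(z),2\rho\}\le4\rho+\sqrt3\sum_S\|z\|$. At most one point of norm at most $R$ has a label above $2R$, so $\Phi(\rho)\le\Phi(R)+6\rho-\frac14\sum_S\|z\|$. Altogether,
$$w(T)\le\Phi(R)+(m(\rho)+11)\rho-h-\frac14\sum_{R<\|z\|\le\rho}\|z\|.\tag{2}$$

For $\rho=R+24h$, Lemma 3.2 turns (2) into
$$w(T)\le\Phi(R)+11R+263h-\Lambda/4.\tag{3}$$
This proves the lemma if $\Lambda\ge3000h$. Assume that $\Lambda<3000h$, and let $\eta=e^{-12000}/44$. If $\eta h<R$, then $\Lambda+h=O(R)$ and (3) again suffices. Otherwise
$$\int_{\eta h}^{h/44}m(\rho)\,d\rho\le\Lambda<3000h,$$
so some $\rho\in[\eta h,h/44]$ has $\rho\,m(\rho)\le h/4$. For this $\rho$, (2) gives $w(T)\le\Phi(R)-h/2\le\Phi(R)-c_0(\Lambda+h)$. □

We now give two lower bounds for $\Gamma$. The first comes from unequal labels and holds in every dimension.

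**Lemma 3.4.** *For every $L\ge1$ there are $c_1,C_1>0$ such that every separated set $X$ with $N$ points and labels in $[0,L]$ satisfies $\Gamma(X)\ge c_1V-C_1N^{1/3}$.*

**Proof.** Constants in this proof may depend on $L$. Put $\kappa=e^{-L}/4$, $M=8(1+\kappa L)/\kappa$ and $J=\lceil N^{1/3}\rceil$. Note that $M\ge L$. Round each label $b(p)$ down to the nearest number $a(p)$ in the set
$$\{0,\beta\}\cup\{\beta\pm Mj/J^2,\ \beta\pm M/j:\ 1\le j\le J\}.$$
Since $M/j-M/(j+1)\le2M/(j+1)^2$, we have $b(p)-a(p)\le M/J^2+2(b(p)-\beta)^2/M$. So the total rounding error is
$$E=\sum_p(b(p)-a(p))\le MN^{1/3}+2V/M.$$
Let $\bar a$ be the mean of the new labels and let $V'=\sum_p(a(p)-\bar a)^2$. Then $V\le\sum_p(b(p)-\bar a)^2\le2V'+2LE$.

The new labels partition $X$ into $O(N^{1/3})$ classes $X_i$, of size $k_i$ and label $a_i$. Distances within $X_i$ are at least $a_i$, and $F$ is increasing. By (F1) and (F2),
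$$\frac1N\sum_{p,q}F(w(p,q))\ge\sum_i(k_i-1)F(a_i)=\sum_ik_iF(a_i)-O(N^{1/3}).\tag{4}$$

By (F2) there are unit vectors $\varphi_p$ with $\langle\varphi_p,\varphi_q\rangle=e^{-w(p,q)}$. Put $f_i=e^{-a_i/2}$ and $\bar f=\sum_ik_if_i/N$. Then
$$\Big\|\sum_{p\in X_i}\varphi_p\Big\|\le\sqrt{k_i+k_i^2f_i^2}\le k_if_i+\frac1{2f_i}.$$
Thus $\|\sum_{p\in X}\varphi_p\|\le N\bar f+O(N^{1/3})$. Squaring, we obtain
$$\frac1N\sum_{p,q}e^{-w(p,q)}\le\sum_ik_ie^{-a_i}-\sum_ik_i(f_i-\bar f)^2+O(N^{1/3}).\tag{5}$$
Since $(f_i-f_j)^2\ge\kappa(a_i-a_j)^2$ for all $i,j$, we have $\sum_ik_i(f_i-\bar f)^2\ge\kappa V'$.

Now $u=F(u)+1-e^{-u}$, so (4) and (5) give $A(X)\ge\sum_pa(p)+\kappa V'-O(N^{1/3})$. Hence
$$\Gamma(X)\ge\kappa V/2-(1+\kappa L)E-O(N^{1/3})\ge\kappa V/4-O(N^{1/3}).\qquad\square$$

The second bound comes from the dimension. Its proof uses the trace of the cube of a matrix, an idea of Rosenfeld [12]. The matrix and the eigenvalue estimate below are those of Polyanskii [11], and the scale $d^{-2/3}$ also appears in Balla's bound for spherical codes [1]. We need a version for the mean distance.

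**Lemma 3.5.** *Let $r=d+2$ and $k=80r$. If $Y$ consists of $k$ points of $\mathbb R^d$ at mutual distances at least $a>0$, then $A(Y)\ge ka(1+r^{-2/3}/80)$.*

**Proof.** Scale so that $a=1$, and define $\gamma\ge0$ by $\sum_{p\ne q}(w(p,q)-1)=\gamma k^2$. Then $A(Y)=k-1+\gamma k$, so it suffices to prove $\gamma\ge r^{-2/3}/40$. We may assume that $\gamma\le1$.

Choose $40r$ points $p$ with $\sum_{q\ne p}(w(p,q)-1)\le2\gamma k$. Each has mean distance at most $3$ to the points of $Y$, so any two of them are at distance at most $6$. On the chosen points define $B_{pp}=0$ and $B_{pq}=w(p,q)^2-1$ for $p\ne q$. The matrix $B$ is non-negative, with row sums at most $14\gamma k$. So its largest eigenvalue $\lambda$ is at most $1120\gamma r$.

The entries of $B-I$ are $\|p\|^2+(\|q\|^2-1)-2\langle p,q\rangle$. Hence $B-I$ is conditionally negative and has rank at most $r$. It follows that at most one eigenvalue of $B$ exceeds $1$, and at least $39r$ eigenvalues equal $1$. Since $\operatorname{tr}B=0$, the negative eigenvalues, of which there are at most $r$, sum to at most $-39r$. By convexity,
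$$0\le\operatorname{tr}B^3\le\lambda^3+40r-39^3r.$$
Thus $\lambda\ge38r^{1/3}$, which gives $\gamma\ge r^{-2/3}/40$. □

The exponent $5/4$ arises when the two bounds are combined. Put
$$g(N,d)=\min\{Nd^{-2/3},\,N^3d^{-10/3}\}.$$

**Theorem 3.6.** *For every $L\ge1$ there are $c_2,C_2>0$ with the following property. If $X\subset\mathbb R^d$ is a separated set with $N\ge C_2d^{5/4}$ points, labels in $[0,L]$ and $\beta\ge1/4$, then $\Gamma(X)\ge c_2(V+g(N,d))$.*

**Proof.** Write $g=g(N,d)$ and $t=N/d^{5/4}\ge C_2$. Then
$$g=\min\{t^{8/15}N^{7/15},\,t^{8/3}N^{1/3}\}.$$
So taking $C_2$ large makes $C_1N^{1/3}$ smaller than any prescribed positive multiple of $g$, and ensures $N\ge4k$ for $k=80(d+2)$.

Fix a small absolute constant $\varepsilon>0$. If $V\ge\varepsilon g$, the result follows from Lemma 3.4. Otherwise $D\le\sqrt{2\varepsilon}\min\{1,Nd^{-5/3}\}$, and in particular $D\le1/8$. All labels in the central $k$-groups are then at least $1/8$. By Lemma 3.5, a group $Y_i$ with spread $s_i$ satisfies
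$$\Gamma(Y_i)\ge k(d+2)^{-2/3}/640-ks_i.$$
Apply Lemma 3.4 to the remaining points, if any, and add up using (F1):
$$\Gamma(X)\ge\frac{N(d+2)^{-2/3}}{2560}-2kD-C_1N^{1/3}.$$
Here $2kD\le480\sqrt{2\varepsilon}\,Nd^{-2/3}$. For $\varepsilon$ small and then $C_2$ large, we get $\Gamma(X)=\Omega(Nd^{-2/3})=\Omega(V+g)$. □

## 4. Applications to the Euclidean TSP

We begin with complete failure. A *2-exchange* replaces two disjoint edges $pp^+,qq^+$ of a tour by $pq,p^+q^+$.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds for $n\ge4$ and $d\ge1$.*

(a) *If $n\ge Cd$, then every greedy tour through $n$ distinct points of $\mathbb R^d$ can be made strictly longer by a 2-exchange. In particular, it is not a longest tour.*

(b) *If $n\le d+1$, then there are $n$ points of $\mathbb R^d$ on which every run of the greedy algorithm gives the unique longest tour.*

**Proof.** To prove (a), suppose that $n$ is large and no 2-exchange lengthens the greedy tour $T$. We show that $d=\Omega(n)$. For all $p\ne q$,
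$$w(p,q)+w(p^+,q^+)\le b(p)+b(q),\tag{6}$$
with equality when the two edges are adjacent.

Scale so that a shortest edge of $T$ has length $1$, and put the origin at its tail. Taking $q=0$ in (6) shows that $h\le2$. By Lemma 3.2, the $N=n-3$ edges of $T$ that avoid $x$ and $y$ have lengths in $[1,96]$. Let $X$ be the set of their tails and $X^+$ the set of their heads, labeled by edge length. Both sets are separated, and they have the same value of $V$.

We sum (6) over all pairs in $X$, as in Grover's comparison of local optima with the average [8]. This gives $\Gamma(X)+\Gamma(X^+)\le0$. By Lemma 3.4, $V=O(n^{1/3})$, and so $D=O(n^{-1/3})$.

Let $k=\lceil N^{2/3}\rceil$, and let $Y$ be the union of the central $k$-groups $Y_1,\dots,Y_m$ of $X$. For $p,q\in Y$ put
$$M_{pq}=b(p)^2+b(q)^2-w(p,q)^2-w(p^+,q^+)^2.$$
This has the form $\alpha_p+\alpha_q+2\langle p,q\rangle+2\langle p^+,q^+\rangle$. So $M$ has rank at most $2d+2$, and $-M$ is conditionally negative. The diagonal entries of $M$ are $\Theta(1)$.

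For $p\ne q$, both distances in (6) are at least $\min\{b(p),b(q)\}$. Together with (6), this gives
$$0\le M_{pq}\le|b(p)^2-b(q)^2|\le192\,|b(p)-b(q)|=O(D).$$
By (F1) and the bound on the sum of the spreads,
$$\sum_{p,q\in Y}M_{pq}\le m\sum_i\sum_{p,q\in Y_i}M_{pq}=m\cdot O(mk+k^2D)=O(n^{4/3}).$$
Hence $\operatorname{tr}M^2=\sum M_{pq}^2=O(n)+O(Dn^{4/3})=O(n)$, while $\operatorname{tr}M=\Omega(n)$. The Cauchy–Schwarz inequality for the non-zero eigenvalues gives
$$2d+2\ge(\operatorname{tr}M)^2/\operatorname{tr}M^2=\Omega(n).$$

Part (b) is a simple consequence of [2, Theorem 4.1(b)]. That result provides integer weights $w_0$ on $K_n$ for which some run of the greedy algorithm gives the unique heaviest tour $T$. Obtain $w_1$ by subtracting $1/(2n)$ from the weight of each edge of $T$. Then $T$ is still the unique heaviest tour.

Every run for $w_1$ gives $T$. Otherwise, let $e$ be the first edge chosen outside $T$. All edges of $T$ of $w_0$-weight at most $w_0(e)$ have been chosen by then, so $e$ can be added to this set of edges. The original run, on reaching this set, would have preferred $e$ to its next edge, a contradiction.

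Finally, the Gram matrix of the edge vectors at a vertex of a regular simplex is positive definite, and remains so under small changes of the distances. So for small $\eta>0$ the numbers $1+\eta w_1(p,q)$ are the distances between $n$ points of $\mathbb R^{n-1}$. They order the edges and the tours as $w_1$ does. □

We now compare the greedy tour with a typical tour.

**Theorem 4.2.** *There is an absolute constant $C$ such that, if $n\ge Cd^{5/4}$, then every greedy tour $T$ through $n$ distinct points of $\mathbb R^d$ satisfies $w(T)<\mu$. Moreover, the fraction of tours $H$ with $w(H)\le w(T)$ is*
$$O\Big(\frac dn+\frac{d^5}{n^4}\Big).$$

**Proof.** Let $xy$ be the last edge chosen, and let $P'=P\setminus\{x,y\}$. Put the origin at a point of $\mathbb R^d$ minimizing the total distance to $P'$, and scale so that $\sum_{z\in P'}\|z\|=n$.

Take $R=20/c_0$, and define $h$ and $\Lambda$ as in Section 3. Let $X=\{z\in P:\|z\|\le R\}$ and $Z=P\setminus X$. Then $\Lambda\le n$ and $|Z|\le\Lambda/R+2$, so $N=|X|\ge n/2$. With the labels $\min\{b(z),2R\}$, the set $X$ is separated. Below, $\beta$, $V$ and $\Gamma=\Gamma(X)$ refer to these labels.

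We first estimate $\Delta=\mu-w(T)$, using
$$\mu=2\sum_{z\in P}\|z\|-\frac1{n-1}\sum_{p\ne q}\sigma(p,q).$$
Savings within $X$ are at most $2R$, so pairs within $X$ contribute to the subtracted term at most
$$\frac1N\sum_{p,q\in X}\sigma(p,q)+2R=2\sum_{z\in X}\|z\|-A(X)+2R.$$
An unordered pair meeting $Z$ joins a point of $Z$ to a point of $P'$, or joins a point of $Z\cap P'$ to $x$ or $y$, or is $xy$. The total savings of these three kinds are at most $2n|Z|$, $4\Lambda$ and $h$. Since $n$ is large, their contribution is at most
$$\frac{2(2n|Z|+4\Lambda+h)}{n-1}\le\frac{c_0}2(\Lambda+h)+10.$$
Combining these estimates with Lemma 3.3 gives
$$\Delta\ge\Gamma+\frac{c_0}2(\Lambda+h)-O(1).\tag{7}$$

Put $g=g(n,d)$, so that $n^{1/3}\le g\le n$. We claim that
$$\Delta=\Omega(g+V+|\Gamma|+\Lambda+h).\tag{8}$$
Note that $V$ and $|\Gamma|$ are $O(n)$. If $\Lambda\ge n/4$, then (8) follows from (7), because $\Gamma\ge-O(n^{1/3})$ by Lemma 3.4.

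Suppose that $\Lambda<n/4$. Every $p\in X$ has total distance at least $n$ to $P'$, of which at most $2\Lambda$ comes from $Z$. Hence $A(X)\ge n/2$. If $\beta<1/4$, then $\Gamma\ge n/4$. If $\beta\ge1/4$, then $\Gamma=\Omega(V+g)$ by Theorem 3.6, since $g(N,d)\ge g/8$. In both cases (7) implies (8). In particular, $w(T)<\mu$.

It remains to bound the variance. We use (F3) with $\pi_p=\beta/2$ on $X$ and $\pi_p=\|p\|$ on $Z$. Write $e_{pq}=w(p,q)-\pi_p-\pi_q$.

For $p\in X$, let $\delta_p$ be the distance of its label from $\beta$. For distinct $p,q\in X$ we have $|e_{pq}|\le2R$ and, by separation, $e_{pq}\ge-\delta_p-\delta_q$. Thus
$$e_{pq}^2\le2R(e_{pq}+2\delta_p+2\delta_q).$$
The sum of $e_{pq}$ over these pairs is $N(\Gamma+\beta)$, and $\sum_p\delta_p\le\sqrt{NV}$. So these pairs contribute $O(n(|\Gamma|+1+\sqrt{nV}))$ to $\sum e_{pq}^2$.

Pairs between $X$ and $Z$ have $|e_{pq}|\le2R$ and contribute $O(n(\Lambda+1))$. Pairs within $Z$ have $e_{pq}=-\sigma(p,q)$. Using $\sigma(p,q)\le2\min\{\|p\|,\|q\|\}$ and $\sigma(x,y)\le h$, we see that they contribute $O(\Lambda^2+h^2)$.

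By (F3) and (8), $\operatorname{Var}w(H)=O(\Delta+\sqrt{n\Delta}+\Delta^2/n)$. Since $\Delta=\Omega(g)$ and $g\le n$, Chebyshev's inequality gives
$$\Pr[w(H)\le w(T)]=O\Big(\frac1g+\frac{\sqrt n}{g^{3/2}}+\frac1n\Big)=O\Big(\frac{\sqrt n}{g^{3/2}}\Big)=O\Big(\frac dn+\frac{d^5}{n^4}\Big).\qquad\square$$

The exponent $5/4$ cannot be lowered. Our instance consists of concentric regular simplices of slowly increasing size. To fit them into few dimensions we use vectors whose positive inner products are of order $d^{-2/3}$. Systems with such parameters go back to Sidel'nikov [15] and to Cameron, Goethals and Seidel [5]. We also need exact orthogonality between nearby simplices, so we give the construction in full.

**Theorem 4.3.** *For every sufficiently large $n$ there are $n$ distinct points in dimension $O(n^{4/5})$ for which every greedy tour is longer than the average tour, and longer than all but an $O(n^{-1/5})$ fraction of all tours.*

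**Proof.** Let $k$ be the least power of $2$ with $k\ge4n^{2/3}$, and let $Q$ be the least power of $2$ with $Q^5\ge k^2$. Then $Q=\Theta(n^{4/15})$. For large $n$ we have $Q\le k\le Q^3$ and $n\le Q^4$.

Consider the $Q^4$ functions $f:\mathbb F_{Q^2}\to\mathbb F_Q$ given by
$$f(\xi)=s\xi^{Q+1}+a\xi+a^Q\xi^Q+t\qquad(s,t\in\mathbb F_Q,\ a\in\mathbb F_{Q^2}).$$
If $s\ne0$, then $f(\xi)$ equals $s(\xi+a^Q/s)^{Q+1}$ plus a constant in $\mathbb F_Q$, so $f$ has $1$ or $Q+1$ zeros. If $s=0\ne a$, it has $Q$ zeros. The $Q$ functions with given $(s,a)$ form a *class*, and the $Q^3$ functions with given $s$ form a *layer*.

Let $G_f\subset\mathbb F_{Q^2}\times\mathbb F_Q$ be the graph of $f$, and let $u_f=Q^{-1}(\mathbf 1_{G_f}-Q^{-1}\mathbf 1)\in\mathbb R^{Q^3}$. Counting the zeros of $f-f'$ gives
$$\langle u_f,u_{f'}\rangle=\frac{|G_f\cap G_{f'}|-Q}{Q^2}=\begin{cases}1-Q^{-1}&\text{if }f=f',\\-Q^{-1}&\text{for distinct members of a class},\\0&\text{for different classes of a layer},\\Q^{-2}\text{ or }Q^{-2}-Q^{-1}&\text{for different layers}.\end{cases}$$

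List the functions layer by layer, and class by class within each layer. Cut the list into consecutive *blocks* of size $k$, numbered $1,2,\dots$. Each block consists of $k/Q$ classes of one layer.

We work in three mutually orthogonal copies of $\mathbb R^{Q^3}$, so the dimension is $3Q^3=O(n^{4/5})$. Place the vectors $u_f$ of successive layers alternately in the first and second copies. Index an orthonormal basis $(e_K)$ of the third copy by the classes. For $f$ in the class $K$ put
$$v_f=u_f+Q^{-1/2}(e_K-\bar e),$$
where $\bar e$ is the mean of $e_{K'}$ over the classes $K'$ in the block of $f$.

Then $\|v_f\|^2=1-1/k$, and distinct vectors of a block have inner product $-1/k$. Vectors of blocks $i<j$ are orthogonal if their layers are equal or consecutive. Otherwise a whole layer lies between the two blocks, so $(j-i-1)/k\ge Q^3/k^2\ge Q^{-2}$. In either case,
$$\langle v_f,v_{f'}\rangle\le(j-i-1)/k.\tag{9}$$

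Put $r_i=1+4i/k$. Let $P$ consist of the points $r_iv_f$, where $f$ runs through the first $n$ functions and $i$ is the block of $f$. The number of blocks used is $m=\lceil n/k\rceil\le2n/k$. Thus $m^2/k\le1/16$ and $1\le r_i\le2$.

Distances within block $i$ equal $\sqrt2\,r_i$. For points $p,q$ in blocks $i<j$, put $\theta=(j-i)/k\in(0,1/2)$. Then $r_j\ge r_i(1+2\theta)$, and (9) gives
$$w(p,q)^2\ge(r_i^2+r_j^2)(1-\theta)\ge2r_i^2(1+2\theta)(1-\theta)>2r_i^2.\tag{10}$$
In particular, the points are distinct.

Let $T$ be any greedy tour. By Lemma 3.1, among the edges of $T$ longer than $\sqrt2\,r_i$, at most one has its tail in block $i$ and at most one has its head there. By (10), at most $2m$ edges of $T$ therefore join different blocks. Put $\pi_p=r_i/\sqrt2$ for $p$ in block $i$. An edge $pq$ inside a block has length $\pi_p+\pi_q$, and any other edge has length at least $\pi_p+\pi_q-4\sqrt2\,m/k$. If $\bar r$ is the mean of $r_i$ over the $n$ points, then
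$$w(T)\ge\sqrt2\,n\bar r-8\sqrt2\,m^2/k\ge\sqrt2\,n\bar r-1.$$

The variance of $r_i$ over the points is at most $(2m/k)^2\le1/(4k)$. Hence, for large $n$, the mean squared distance between distinct points is at most
$$\frac2{n-1}\sum_{p\in P}\|p\|^2\le2\bar r^2\,\frac n{n-1}\Big(1-\frac1k\Big)\Big(1+\frac1{4k}\Big)\le2\bar r^2\Big(1-\frac1{2k}\Big).$$
By the Cauchy–Schwarz inequality, $\mu\le\sqrt2\,n\bar r\,(1-1/(4k))$. Thus
$$w(T)-\mu\ge\frac n{4k}-1=\Omega(n^{1/3}).$$

Finally, distinct points $p=r_iv_f$ and $q=r_jv_{f'}$ satisfy
$$w(p,q)^2-(\pi_p+\pi_q)^2=\frac{(r_i-r_j)^2}2-\frac{r_i^2+r_j^2}k-2r_ir_j\langle v_f,v_{f'}\rangle=O(1/Q).$$
So $|w(p,q)-\pi_p-\pi_q|=O(1/Q)$, and (F3) gives $\operatorname{Var}w(H)=O(n/Q^2)=O(n^{7/15})$. By Chebyshev's inequality,
$$\Pr[w(H)\ge w(T)]=O(n^{7/15-2/3})=O(n^{-1/5}).\qquad\square$$

**Remarks.** 1. For suitable constants $C,c>0$ and $Cn^{4/5}\le d\le cn$, the greedy tour can lose to almost all tours, and yet it is never the worst one.

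2. We have not determined the best constant in Theorem 4.1(a), nor whether the bound $O(1/n)$ given by Theorem 4.2 for fixed $d$ is best possible.

## 5. Other distances and heuristics

Low dimension alone does not explain Theorems 4.1(a) and 4.2. Both fail if we change the norm, or if we use the *nearest neighbor rule*, which always moves to a closest unvisited point.

**Proposition 5.1.** *Let $n\ge4$.*

(a) *There are $n$ points in the rectilinear plane for which the greedy tour is a longest tour and is longer than average.*

(b) *There are $n$ points on a line for which the nearest neighbor tour from a suitable starting point is a longest tour and is longer than average.*

**Proof.** In any norm, every tour has length at most $2\sum_z\|z\|$, with equality exactly when all its savings are zero.

For (a), let $z_j$ $(1\le j\le n)$ be $3^j$ times $(1,0)$, $(0,1)$ or $(-1,0)$, according to the residue of $j$ modulo $3$. For $i<j$, the distance between $z_i$ and $z_j$ is $3^j-3^i$ if $3$ divides $j-i$, and $3^j+3^i$ otherwise. So the edges are considered in order of their larger index. The algorithm starts with $z_1z_2$. When it holds a path through $z_1,\dots,z_{j-1}$ with ends $z_{j-2}$ and $z_{j-1}$, it adds $z_{j-2}z_j$. It finishes with $z_{n-1}z_n$. All these edges have saving zero, whereas $z_1z_4$ does not.

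For (b), take the points $0,-3,9,\dots,(-3)^{n-1}$. Started at $0$, the rule visits them in this order, so all savings of its tour are zero. The edge joining $-3$ and $-27$ has positive saving. □
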